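\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Share}{\mathsf{Share}}
\newcommand{\Recst}{\mathsf{Recst}}
\newcommand{\AMD}{\mathsf{AMD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Secret Sharing with Short Shares under Superposition Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

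\begin{abstract}
Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang showed that, with negligible errors, one bit per player is enough to hide a secret from any $\tau$ fraction of $N$ players and reveal it to any $\rho$ fraction, for all constants $\tau<\rho$. We ask what remains of this when the adversary may query the shares in quantum superposition. The scheme is still classical, and the adversary is computationally unbounded and makes $\tau N$ queries to the standard oracle.

For non-adaptive adversaries we find the exact threshold for every fixed alphabet size $q$. For $0<\tau<1-1/q$ it is
\[
\theta_q(\tau)=\frac{q^2\,\tau(1-\tau)}{\tau+(q-1)^2(1-\tau)},
\]
which equals $4\tau(1-\tau)$ for binary shares. If $\rho<\theta_q(\tau)$, the adversary recovers the whole secret from any scheme with vanishing reconstruction error. If $\rho>\theta_q(\tau)$, we give an explicit scheme with constant rate and exponentially small errors. Consequently, for fixed $\tau$ and a small gap $\gamma=\rho-\tau$, the least possible alphabet size is $(2+o(1))\tau/\gamma$.

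For adaptive adversaries we give polynomial-time schemes specified by a random public matrix. Over $\FF_q$ they achieve every rate below $\rho-H_q(\tau)$, where $H_q$ is the $q$-ary entropy function, and this is optimal for $\rho=1$. A variant achieves any gap $\gamma$ with shares of $6\log(1/\gamma)+O(1)$ bits, which for fixed $\tau$ is optimal up to a constant factor. In contrast, perfect privacy against superposition attacks is known to require $\rho\geq2\tau$ for shares of any length.
\end{abstract}

\section{Introduction}

A ramp secret sharing scheme, a relaxation of the threshold schemes of Blakley \cite{Blakley} and Shamir \cite{Shamir}, distributes a secret among $N$ players so that any $\tau N$ of them learn nothing and any $\rho N$ of them can recover it. If both guarantees are perfect, a small relative gap $\gamma=\rho-\tau$ requires a large share alphabet, of size $q\geq 1/(2\gamma)$ \cite{CCX13,BGK16}. Lin, Cheraghchi, Guruswami, Safavi-Naini and Wang \cite{LCGSW} showed that negligible errors remove this requirement. They constructed schemes with \emph{binary} shares for all constants $\tau<\rho$. Their adversary interacts with a leakage oracle that holds the share vector and answers at most $\tau N$ queries, either all at once or adaptively.

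An oracle can also be queried in superposition. Damg{\aa}rd, Funder, Nielsen and Salvail \cite{DFNS} introduced such attacks on classical secret sharing, with an application to zero-knowledge proofs in which the verifier asks for a superposition of sets of shares to be opened. They showed that a scheme is perfectly private against a superposition of sets of size $t$ exactly when it is perfectly private against classical sets of size $2t$. For perfect privacy, then, superposition costs a factor of two, whatever the alphabet.

This equivalence does not cover the schemes of \cite{LCGSW}, which are only statistically private. A superposition involves exponentially many sets, so negligible leakage from each set might add up. In the other direction, a scheme that is broken by $2t$ classical queries might leak very little to $t$ quantum ones. This leads to our question: \emph{with binary shares, or shares from any fixed alphabet, which pairs $(\tau,\rho)$ can be achieved with negligible errors against superposition attacks?}

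We answer it for non-adaptive attacks, apart from the pairs on the boundary curve, and we give constructions against adaptive attacks. The cost of superposition turns out to depend on the alphabet. For binary shares and small $\tau$ it is a factor close to four, and it tends to one as the alphabet grows.

\subsection{Related work}

The closest works are \cite{LCGSW} and \cite{DFNS}. Our non-adaptive adversary is that of \cite{DFNS} with supplied response registers, and we replace their perfect privacy by negligible trace distance. Their characterization gives schemes only for $\rho\geq2\tau$. They also give an attack with constant advantage on two-party Shamir sharing. We are not aware of earlier work that determines the thresholds attainable with statistical privacy in this model. Recent work on quantum leakage from Shamir's scheme \cite{BKNY26,BZ26} concerns a different adversary, which obtains a short quantum message from every share.

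Van Dam's oracle interrogation \cite{vD98} reads $N$ bits with $N/2+O(\sqrt N)$ non-adaptive queries, and so rules out binary schemes with $\tau>1/2$. With fewer queries, the same method produces the output of a \emph{pure-state channel} applied to the share vector. These channels have been studied in connection with Regev's reduction \cite{CLZ22,CT24,BCT25} and with rate bounds for codes \cite{AG26}. A standard way to decode them is to apply unambiguous state discrimination \cite{CB98} to each coordinate, which yields an erasure channel. In our setting this known technique breaks every scheme with
\begin{equation}\label{eq:usd}
\rho<\frac{q}{q-1}\,\tau .
\end{equation}
Joint measurements do better on random linear codes \cite{CT24,BCT25}. An impossibility result for secret sharing, however, must handle arbitrary share distributions, including those in which the secret can be decoded and the share vector cannot.

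The problem is related to wiretap coding with a quantum eavesdropper. There the single-letter formula for the secrecy capacity can fail, even for deciding whether the capacity is positive \cite{TBR20}. The quantity $4\tau(1-\tau)$ is familiar from the classical ``less noisy'' comparison of erasure and binary symmetric channels \cite{Nair10}, which for binary linear codes is linked to the pure-state channel by duality \cite{Renes18}. Our argument uses neither linearity nor duality.

\subsection{Our contributions}

Shares lie in a finite abelian group of order $q$, and the oracle adds the requested share to a response register. For bit strings this is the usual XOR oracle. Adversaries are limited only in their number of queries, and our attack is not claimed to run in polynomial time. The \emph{rate} of a scheme with $\ell$-bit secrets is $\ell/(N\log q)$, where logarithms are to base two. Define
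\begin{equation}\label{eq:theta}
\theta_q(\tau)=\frac{q^2\,\tau(1-\tau)}{\tau+(q-1)^2(1-\tau)} .
\end{equation}

\begin{theorem}[summary of Theorems~\ref{th:attack} and~\ref{th:nonadaptive}]\label{th:main}
Fix an alphabet of order $q\geq2$ and constants $0<\tau<1-1/q$ and $0<\rho\leq1$.
\begin{enumerate}
\item Suppose that $\rho<\theta_q(\tau)$. For every scheme that reconstructs from any $\rho N$ shares with error $\delta$, a non-adaptive adversary with $\tau N$ quantum queries recovers the secret with probability at least $1-8\delta-2^{-\Omega(N)}$.
\item Suppose that $\rho>\theta_q(\tau)$. There is an explicit scheme of positive constant rate that reconstructs from any $\rho N$ shares and is private against $\tau N$ non-adaptive quantum queries, with both errors $2^{-\Omega(N)}$.
\end{enumerate}
\end{theorem}

For example, a binary scheme that reconstructs from three quarters of the shares can withstand any smaller fraction of classical queries \cite{LCGSW}. Against non-adaptive quantum queries the limit is exactly one quarter, whereas \eqref{eq:usd} gives an attack only beyond three eighths. On the positive side, $\theta_4(\tau)\leq16\tau/9$, so two-bit shares already beat the factor of two that perfect privacy imposes on shares of every length. For fixed $\tau$ and small $\gamma$, the least alphabet size that allows the gap $\gamma$ is $(2+o(1))\tau/\gamma$ (Corollary~\ref{cor:alphabet}). Thus the dependence of the alphabet on the gap, which was removed in \cite{LCGSW}, returns under superposition attacks, and we determine it asymptotically.

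The first part of Theorem~\ref{th:main} also limits privacy against adaptive adversaries. The proof of the second part relies on non-adaptivity, so for adaptive adversaries we give different schemes. These are specified by a public matrix, which is chosen at random once and is known to the adversary. All but an exponentially small fraction of the matrices work against all adversaries. Let $H_q$ be the $q$-ary entropy function.

\begin{theorem}[summary of Lemma~\ref{lem:rate} and Corollaries~\ref{cor:rate} and~\ref{cor:gap}]\label{th:main2}
There are polynomial-time schemes, specified by a random public matrix, that reconstruct from any $\rho N$ shares and are private against $\tau N$ adaptive quantum queries, with both errors $2^{-\Omega(N)}$, in each of the following settings.
\begin{enumerate}
\item The alphabet is $\FF_q$, we have $0<\tau<1-1/q$, and the rate is any positive constant below $\rho-H_q(\tau)$. For $\rho=1$ this is optimal, even against non-adaptive adversaries.
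\item The constants $0<\tau<\rho\leq1$ are arbitrary, the shares have $6\log(1/\gamma)+O(1)$ bits, and the rate is at least $\gamma/7$, where $\gamma=\rho-\tau$.
\end{enumerate}
\end{theorem}

For fixed $\tau$, the share length needed against adaptive quantum adversaries is therefore $\Theta(\log(1/\gamma))$. We do not determine the exact adaptive threshold for a given alphabet.

\subsection{Our approach and techniques}

The attack starts from the operators used in unambiguous discrimination. To form a measurement, these operators must be scaled down until the operator for the outcome ``erased'' is positive, and this scaling is the loss in \eqref{eq:usd}. We do not scale them. The resulting operators are not a measurement, but they are Hermitian, and they split each state that can actually occur into two orthogonal pieces. Substituting them into the reconstruction function gives a Hermitian operator for which the adversary's state is nearly an eigenvector, with an eigenvalue that reveals a bit of the secret. The adversary measures that operator.

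The matching construction uses pulse-position modulation, a standard tool for communication at low cost per symbol (see \cite{DPW19} for its use on quantum wiretap channels). In each block of players one random player receives the symbol $0$, the \emph{pulse}, and the others receive random nonzero symbols. The secret is encrypted with a key hashed from the pulse positions, as in key agreement by public discussion \cite{Maurer93}. A set of $\rho N$ players sees about a $\rho$ fraction of the pulses. To bound what the adversary sees, we write the action of a pulse on its state as the sum of two terms, one of which is an average of non-pulses. Up to an exponentially small error, the other term occurs for at most about a $\theta_q(\tau)$ fraction of the pulses.

Against adaptive adversaries we use the Fourier expansion of the final state, as in the polynomial method and the dimension bound for quantum queries \cite{BBCMW,FGGS}. Adding a random codeword of a linear code leaves each Fourier coefficient able to interfere with only a constant number of others. A small-bias mask, in the spirit of \cite{DS05,FS08}, removes the remaining interference. For reconstruction we combine list decoding with manipulation detection, following \cite{GS16,CDDFS}. Finally, to approach $\rho=\tau$ with short shares, we hide each symbol behind a quadratic form, so that a coherent query to the symbol effectively costs two queries to the share. We prove this with a potential function modelled on the multiplicative adversary and compressed oracle methods \cite{Spalek08,Zhandry19}.

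\subsection{Organization of the paper}

Section~\ref{sec:pre} collects notation and standard tools. Section~\ref{sec:model} defines the model and proves the impossibility results. Sections~\ref{sec:nonadaptive} and~\ref{sec:adaptive} give the constructions for non-adaptive and adaptive adversaries. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries and definitions}\label{sec:pre}

Let $\Sigma$ be an abelian group of order $q$, and fix an isomorphism $u\mapsto\chi_u$ from $\Sigma$ to its character group. For $\Sigma=\FF_q$ we take $\chi_u(x)=\chi(ux)$, where $\chi$ is a nontrivial additive character. For $u,x\in\Sigma^N$ put $\chi_u(x)=\prod_i\chi_{u_i}(x_i)$, and let $\wt(u)$ be the number of nonzero entries of $u$. The operator $Z_x$ acts on the orthonormal basis $\{\ket u:u\in\Sigma^N\}$ by $Z_x\ket u=\chi_u(x)\ket u$.

For $0<p<1$, let $\pi_p$ be the distribution on $\Sigma$ with $\pi_p(0)=1-p$ and $\pi_p(u)=p/(q-1)$ for $u\neq0$. Its entropy is $H_q(p)\log q$, and \eqref{eq:theta} can be written as
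\begin{equation}\label{eq:harmonic}
\theta_q(p)=q^2\Big/\sum_{u\in\Sigma}\frac1{\pi_p(u)} .
\end{equation}
By the Cauchy--Schwarz inequality $\theta_q(p)\leq1$, with equality only for $p=1-1/q$.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the trace norm, and $\preceq$ for the positive semidefinite order. The trace distance of two states is half the trace norm of their difference. Every random vector $\Phi$ satisfies
\begin{equation}\label{eq:convex}
\proj{\EE\Phi}\preceq\EE\proj{\Phi}.
\end{equation}
See \cite{Wilde} for the standard facts about quantum entropy that we use. All parameters other than $N$ are fixed unless we say otherwise, and implied constants may depend on them.

A random function $h$ with $d'$ output bits is \emph{universal} if any two distinct inputs collide with probability at most $2^{-d'}$. We use the leftover hash lemma in the following form, which allows unnormalized operators.

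\begin{lemma}[{\cite[Section 5.5]{Renner05}}]\label{lem:lhl}
Let $0\preceq\omega_j\preceq\sigma$ for all $j\in\zo^d$, and let $\bar\omega=2^{-d}\sum_j\omega_j$. If $h\colon\zo^d\to\zo^{d'}$ is universal, then
\[
\EE_h\sum_{y\in\zo^{d'}}\Big\|2^{-d}\sum_{j:\,h(j)=y}\omega_j-2^{-d'}\bar\omega\Big\|_1\leq\sqrt{2^{d'-d}\,\tr\sigma\,\tr\bar\omega}.
\]
\end{lemma}

The next two lemmas are also known. Appendix~\ref{apdx} proves them in the exact forms that we need.

\begin{lemma}[Algebraic manipulation detection \cite{CDFPW}]\label{lem:amd}
Let $\nu\geq1$, and let $\KK$ be a finite field whose characteristic does not divide $\nu+2$. For $s\in\KK^\nu$ and $\kappa\in\KK$ put
\[
\AMD(s,\kappa)=\Big(s,\ \kappa,\ \kappa^{\nu+2}+\sum_{i=1}^\nu s_i\kappa^i\Big),
\]
and call such words \emph{valid}. For every $s$ and every nonzero $\Delta\in\KK^{\nu+2}$, the word $\AMD(s,\kappa)+\Delta$ is valid for at most $\nu+1$ values of $\kappa$.
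\end{lemma}

\begin{lemma}[Stochastic erasure codes, cf.\ \cite{GS16,LCGSW}]\label{lem:code}
For every $\beta\in(0,1)$ there is $c\in(0,1)$ such that, for all large $M$, there is an explicit randomized encoding of messages of $\lfloor cM\rfloor$ bits into $M$ bits with the following property. For every message and every set of at least $\beta M$ positions, a polynomial-time decoder recovers the message and the entire codeword from these positions, except with probability $2^{-\Omega(M)}$ over the encoder's randomness.
\end{lemma}

\section{Superposition attacks on secret sharing schemes}\label{sec:model}

The quantum leakage oracle for a share vector $x\in\Sigma^N$ is the unitary $\ket{i,y}\mapsto\ket{i,y+x_i}$, where $i\in[N]$ and $y\in\Sigma$. In the Fourier basis of the response register it is
\[
O_x\ket{i,u}=\chi_u(x_i)\ket{i,u}.
\]
An \emph{adaptive $t$-query adversary} starts from a fixed state and alternates at most $t$ applications of $O_x$ with arbitrary unitaries that do not depend on $x$. It may use any amount of workspace. As usual, measurements are deferred, so its final state $\Psi_x$ is pure.

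A \emph{non-adaptive} adversary makes all its queries in parallel. Each basis state of its registers is then multiplied by $\chi_u(x)$ for some $u\in\Sigma^N$ with $\wt(u)\leq t$. The same is true of one query to a superposition of sets of size at most $t$, which is the formulation in \cite{DFNS}. Grouping the basis states by $u$ shows that, up to an isometry independent of $x$,
\begin{equation}\label{eq:normal}
\Psi_x=Z_x\,a,\qquad\text{where }a=\sum_{\wt(u)\leq t}a_u\ket u\text{ is a unit vector.}
\end{equation}
Conversely, every state of the form \eqref{eq:normal} can be prepared non-adaptively, by querying the support of $u$ controlled on $\ket u$.

\begin{definition}
An $(\eps,\delta)$-scheme over $\Sigma$ with relative thresholds $(\tau,\rho)$ consists of a randomized map $\Share\colon\zo^\ell\to\Sigma^N$, where $\ell\geq1$, and a map $\Recst\colon(\Sigma\cup\{?\})^N\to\zo^\ell$, with the following properties.
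\begin{itemize}
\item Reconstruction: for every secret $s$ and every $A\subseteq[N]$ with $|A|\geq\rho N$, we have $\Recst(\Share(s)_A)=s$ with probability at least $1-\delta$. Here $x_A$ denotes $x$ with the entries outside $A$ replaced by~$?$.
\item Privacy (non-adaptive or adaptive): for every $\tau N$-query adversary of the respective kind, the states $\EE_{x\leftarrow\Share(s)}\proj{\Psi_x}$ for any two secrets $s$ have trace distance at most $\eps$.
\end{itemize}
A family of schemes is \emph{explicit} if both maps are computed by uniform polynomial-time classical algorithms with no setup.
\end{definition}

\begin{theorem}\label{th:attack}
Let $0<\tau<1-1/q$ and $\rho<\theta_q(\tau)$. Suppose that $(\Share,\Recst)$ reconstructs from any $\rho N$ shares with error $\delta$. Then some non-adaptive $\tau N$-query adversary outputs $s$ with probability at least $1-8\delta-2^{-\Omega(N)}$, for every secret $s$.
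\end{theorem}

The theorem follows from a comparison of two channels, which makes no assumption on their input. Fix $0<p<1$ and write $\theta=\theta_q(p)$. For $x\in\Sigma$ let
\[
\psi_x=\sum_{u\in\Sigma}\sqrt{\pi_p(u)}\,\chi_u(x)\ket u .
\]
For $x\in\Sigma^N$ let $\psi_x=\psi_{x_1}\otimes\dots\otimes\psi_{x_N}$. Let $\mathsf{Y}_x$ be obtained from $x$ by keeping each entry independently with probability $\theta$ and erasing the others.

\begin{lemma}\label{lem:lift}
For every function $D\colon(\Sigma\cup\{?\})^N\to\zo^\ell$ there is a measurement such that, for all $x\in\Sigma^N$ and $s\in\zo^\ell$,
\[
\Pr[\text{the outcome on }\psi_x\text{ is not }s]\leq8\Pr[D(\mathsf{Y}_x)\neq s].
\]
\end{lemma}

\begin{proof}
Consider first one coordinate. For $y\in\Sigma$ put
\[
\phi_y=\frac{\sqrt\theta}{q}\sum_{u\in\Sigma}\frac{\chi_u(y)}{\sqrt{\pi_p(u)}}\ket u .
\]
This is a unit vector by \eqref{eq:harmonic}. By orthogonality of characters, $\langle\phi_y|\psi_x\rangle$ equals $\sqrt\theta$ if $x=y$ and $0$ otherwise. Define Hermitian operators
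\[
M_y=\proj{\phi_y}\quad(y\in\Sigma),\qquad M_?=I-\sum_{y\in\Sigma}M_y .
\]
The operator $M_?$ need not be positive. Nevertheless, $M_y\psi_x=0$ for $y\notin\{x,?\}$, and hence $M_?\psi_x=(I-M_x)\psi_x$. As $M_x$ is an orthogonal projection, the vectors $M_x\psi_x$ and $M_?\psi_x$ are orthogonal, with squared norms $\theta$ and $1-\theta$.

Now consider $N$ coordinates. For $y\in(\Sigma\cup\{?\})^N$ put $M_y=M_{y_1}\otimes\dots\otimes M_{y_N}$. These operators sum to the identity. For fixed $x\in\Sigma^N$ the vectors $M_y\psi_x$ are mutually orthogonal, and $\|M_y\psi_x\|^2=\Pr[\mathsf{Y}_x=y]$. Therefore, for any real function $f$, the Hermitian operator $H_f=\sum_yf(y)M_y$ satisfies
\begin{equation}\label{eq:second}
\|(H_f-cI)\psi_x\|^2=\EE\,(f(\mathsf{Y}_x)-c)^2\qquad\text{for all }c\in\mathbb{R}.
\end{equation}

For $b\in\zo^\ell$ let $f_b(y)=(-1)^{b\cdot D(y)}$. Let $U_b=\mathrm{sign}(H_{f_b})$, with $\mathrm{sign}(0)=1$, so that $U_b$ is unitary. Fix $x$ and $s$, and write $\eta=\Pr[D(\mathsf{Y}_x)\neq s]$ and $c_b=(-1)^{b\cdot s}$. Let $\eta_b$ be the squared norm of the projection of $\psi_x$ on the eigenspace where $U_b=-c_b$. All eigenvalues of $H_{f_b}$ on that space are at distance at least $1$ from $c_b$. So \eqref{eq:second} gives $\eta_b\leq4\Pr[f_b(\mathsf{Y}_x)\neq c_b]$, and averaging over uniform $b$ gives $\EE_b\,\eta_b\leq2\eta$.

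We recover all bits at once by the Fourier sampling step of \cite{CDNT}. Prepare a uniform superposition over $b$, apply $U_b$ to $\psi_x$ controlled on $b$, and measure the control register in the Hadamard basis. The outcome is $s$ with probability $\|\EE_b\,c_bU_b\psi_x\|^2$, and
\[
\|\EE_b\,c_bU_b\psi_x\|\geq\EE_b\,c_b\langle\psi_x|U_b|\psi_x\rangle=1-2\,\EE_b\,\eta_b\geq1-4\eta .
\]
So this probability is at least $1-8\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:attack}]
By continuity, choose $0<p<\tau$ with $\theta_q(p)>\rho$. We have $\psi_x=Z_x\psi_0$. By Hoeffding's inequality, the part of $\psi_0$ with $\wt(u)>\tau N$ has squared norm $2^{-\Omega(N)}$. Deleting this part and normalizing gives an adversary of the form \eqref{eq:normal} whose state is within trace distance $2^{-\Omega(N)}$ of $\psi_x$, for every $x$.

The set of unerased positions of $\mathsf{Y}_x$ is independent of $x$, and it has size at least $\rho N$ except with probability $2^{-\Omega(N)}$. For $x\leftarrow\Share(s)$ we thus have $\Pr[\Recst(\mathsf{Y}_x)\neq s]\leq\delta+2^{-\Omega(N)}$. Apply Lemma~\ref{lem:lift} with $D=\Recst$ and average over $x$.
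\end{proof}

The same adversary bounds the rate, by the usual converse argument for degraded wiretap channels.

\begin{lemma}\label{lem:rate}
Let $0<\tau<1-1/q$. Every family of non-adaptively private $(o(1),o(1))$-schemes with relative thresholds $(\tau,\rho)$, where $\rho\leq1$, has rate at most $1-H_q(\tau)+o(1)$.
\end{lemma}

\begin{proof}
Fix $0<p<\tau$. Let $\mathsf{S}$ be a uniform secret, let $\mathsf{X}=\Share(\mathsf{S})$, and let the registers $\mathsf{E}=\mathsf{E}_1\dots\mathsf{E}_N$ hold $\psi_{\mathsf{X}}$. As above, an adversary can prepare $\mathsf{E}$ up to error $o(1)$. Privacy and Fannes' inequality in dimension $q^N$ then give $I(\mathsf{S};\mathsf{E})=o(N)$. By Fano's inequality, the fact that $\mathsf{X}$ is classical, and strong subadditivity,
\[
(1-o(1))\ell-1\leq I(\mathsf{S};\mathsf{X})\leq I(\mathsf{S};\mathsf{E})+H(\mathsf{X}|\mathsf{E})\leq o(N)+\sum_iH(\mathsf{X}_i|\mathsf{E}_i).
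\]
The quantity $H(\mathsf{X}_i|\mathsf{E}_i)$ is concave in the distribution of $\mathsf{X}_i$ and invariant under its translations. It is therefore largest for the uniform distribution. In that case the state of $\mathsf{E}_i$ is diagonal with entries $\pi_p(u)$, and $H(\mathsf{X}_i|\mathsf{E}_i)=(1-H_q(p))\log q$. Let $p$ tend to $\tau$.
\end{proof}

\section{Secret sharing against non-adaptive quantum adversaries}\label{sec:nonadaptive}

\begin{theorem}\label{th:nonadaptive}
Let $0<\tau<1-1/q$ and $\theta_q(\tau)<\rho\leq1$. There is an explicit family of non-adaptively private $(2^{-\Omega(N)},2^{-\Omega(N)})$-schemes over $\Sigma$ with relative thresholds $(\tau,\rho)$ and secret length $\Omega(N)$.
\end{theorem}

We first describe the scheme. Write $\theta=\theta_q(\tau)$ and $\xi=(\rho-\theta)/6$, and let $c$ be the constant of Lemma~\ref{lem:code} for $\beta=\rho/4$. Let $n$ be a sufficiently large constant power of two, in particular with $\log n\geq4/\xi$. We may assume that $N=mn$ for an integer $m$. Indeed, we can first increase $\tau$ and decrease $\rho$ slightly while keeping the hypotheses, and then give the share $0$ to the fewer than $n$ players left over.

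Divide the players into $m$ \emph{blocks} of size $n$, and name them by pairs $(b,j)\in[m]\times[n]$. Divide each block into $L$ equal \emph{rows}, where $L$ is a power of two between $(2/c)\log n$ and $(4/c)\log n$. The row length $n/L$ can be made as large as we wish by the choice of $n$. Put
\[
d=m\log n,\qquad d_1=\lceil(1-\rho+2\xi)d\rceil,\qquad\ell=\lfloor\xi d\rfloor .
\]
Identify $[n]^m$ with $\zo^d$ by concatenation, and $\zo^d$ linearly with $\FF_{2^d}$. A secret $s\in\zo^\ell$ is shared as follows.
\begin{enumerate}
\item Choose $\mathsf{J}\in[n]^m$ and $\mathsf{F}\in(\Sigma\setminus\{0\})^N$ uniformly and independently. The \emph{pulse} of block $b$ is the position $(b,\mathsf{J}_b)$. Let $\mathsf{T}$ be $\mathsf{F}$ with its entries at the $m$ pulses replaced by $0$.
\item Choose $\mathsf{R}\in\FF_{2^d}$ uniformly. Let $\mathsf{P}$ be the first $d_1$ bits of the product $\mathsf{R}\mathsf{J}$, and let $\mathsf{K}$ be the next $\ell$ bits.
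\item Encode the message $(\mathsf{R},\mathsf{P},\mathsf{K}\oplus s)$, which has at most $2d\leq cmL$ bits, into $mL$ bits by Lemma~\ref{lem:code}. Assign one code bit to each row, and represent the two bit values by two fixed elements of $\Sigma$. Let $\mathsf{C}\in\Sigma^N$ take the assigned value throughout each row.
\item Output the share vector $\mathsf{C}+\mathsf{T}$.
\end{enumerate}

Privacy rests on the following lemma. It says that, up to a small error, the adversary learns no more about $\mathsf{J}$ from $\mathsf{T}$ than $(\theta+\xi)m$ pulse positions and four further bits per block could tell it.

\begin{lemma}\label{lem:pulse}
Let $a$ be a unit vector as in \eqref{eq:normal} with $t=\tau N$, and let $\omega_{\mathsf{J}}=\EE_{\mathsf{F}}\proj{Z_{\mathsf{T}}a}$. There are operators $\tilde\omega_j$, for $j\in[n]^m$, and $\sigma$ such that
\[
0\preceq\tilde\omega_j\preceq\sigma\ \text{ for all }j,\qquad\tr\sigma\leq16^m\,n^{(\theta+\xi)m},\qquad\EE_{\mathsf{J}}\|\omega_{\mathsf{J}}-\tilde\omega_{\mathsf{J}}\|_1\leq2^{-\Omega(m)}.
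\]
The implied constant does not depend on $a$.
\end{lemma}

\begin{proof}
For $u\in\Sigma$ define
\[
w(u)=\frac{\theta}{q\,\pi_\tau(u)},\qquad v(u)=1-w(u).
\]
Write $w_0=w(0)$, and write $w_1$ for the common value of $w$ on nonzero $u$. By \eqref{eq:harmonic},
\begin{equation}\label{eq:moments}
w_0+(q-1)w_1=q,\qquad\EE_{u\leftarrow\pi_\tau}w(u)=\EE_{u\leftarrow\pi_\tau}w(u)^2=\theta .
\end{equation}
We have $0\leq w_1\leq2$, and $0\leq w_0\leq\theta\leq1$ because $q(1-\tau)>1$. The average of $\chi_u(x)$ over nonzero $x$ is $1$ for $u=0$ and $-1/(q-1)$ otherwise. The first identity in \eqref{eq:moments} therefore gives
\begin{equation}\label{eq:v}
v(u)=(1-w_0)\,\EE_{x\in\Sigma\setminus\{0\}}\,\chi_u(x).
\end{equation}

For a position $i$, let $w^{(i)}$ and $v^{(i)}$ be the diagonal operators that multiply $\ket u$ by $w(u_i)$ and $v(u_i)$. Their sum is the identity. Inserting this identity at each pulse, we get
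\[
Z_{\mathsf{T}}a=\sum_{D\subseteq[m]}\Phi_D,\qquad\text{where }\ \Phi_D=\prod_{b\in D}w^{(b,\mathsf{J}_b)}\prod_{b\notin D}v^{(b,\mathsf{J}_b)}\,Z_{\mathsf{T}}a .
\]
Put $k=(\theta+\xi)m$, and define $\tilde\Psi=\sum_{|D|\leq k}\Phi_D$ and $\tilde\omega_{\mathsf{J}}=\EE_{\mathsf{F}}\proj{\tilde\Psi}$. The rest of the proof consists of two propositions.

\begin{prop}\label{prop:dom}
There is $\sigma$ with $\tr\sigma\leq16^mn^k$ such that $\tilde\omega_j\preceq\sigma$ for all $j$.
\end{prop}

To prove it, fix $\mathsf{J}=j$ and $D$. Let $\mathsf{T}^D$ be $\mathsf{F}$ with only the pulses of the blocks in $D$ replaced by $0$, and put
\[
\Xi_D=\prod_{b\in D}w^{(b,j_b)}\,Z_{\mathsf{T}^D}a,\qquad\sigma_{D,j_D}=\EE_{\mathsf{F}}\proj{\Xi_D}.
\]
The operator $\sigma_{D,j_D}$ depends on $j$ only through its restriction $j_D$, and its trace is at most $4^{m}$. By \eqref{eq:v}, the vector $\Phi_D$ is $(1-w_0)^{m-|D|}$ times the average of $\Xi_D$ over the entries of $\mathsf{F}$ at the pulses of the blocks outside $D$. Hence \eqref{eq:convex} gives $\EE_{\mathsf{F}}\proj{\Phi_D}\preceq\sigma_{D,j_D}$. Since $\tilde\Psi$ is a sum of at most $2^m$ vectors, another application of \eqref{eq:convex} gives
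\[
\tilde\omega_j\preceq2^m\sum_{|D|\leq k}\sigma_{D,j_D}\preceq\sigma:=2^m\sum_{|D|\leq k}\ \sum_{j'\in[n]^D}\sigma_{D,j'} .
\]
The trace of $\sigma$ is at most $2^m\cdot2^m\cdot n^k\cdot4^m$. This proves Proposition~\ref{prop:dom}.

\begin{prop}\label{prop:tail}
We have $\EE_{\mathsf{J},\mathsf{F}}\|Z_{\mathsf{T}}a-\tilde\Psi\|^2\leq m\exp(-2\xi^2m)$.
\end{prop}

For $u\in\Sigma^N$ with $\wt(u)\leq\tau N$, consider the random polynomial
\[
P_u(\lambda)=\prod_{b=1}^m\big(v(u_{b,\mathsf{J}_b})+\lambda\,w(u_{b,\mathsf{J}_b})\big)=\sum_{i=0}^mc_{u,i}\lambda^i .
\]
All our operators are diagonal, so $\|Z_{\mathsf{T}}a-\tilde\Psi\|^2=\sum_u|a_u|^2\,|\sum_{i>k}c_{u,i}|^2$. It suffices to bound the expectation of $|\sum_{i>k}c_{u,i}|^2$ for each $u$. Let $\lambda$ be uniform on the complex circle $|\lambda|^2=\exp(4\xi)$. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}\label{eq:circle}
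\Big|\sum_{i>k}c_{u,i}\Big|^2\leq m\exp(-4\xi k)\sum_i|c_{u,i}|^2\exp(4\xi i)=m\exp(-4\xi k)\,\EE_\lambda|P_u(\lambda)|^2 .
\end{equation}
Fix $\lambda$ on this circle and set
\[
G(p)=(1-p)\,|1+(\lambda-1)w_0|^2+p\,|1+(\lambda-1)w_1|^2 .
\]
This function is affine in $p$ and nonnegative on $[0,1]$. Let $p_b$ be the relative weight of $u$ in block $b$, and let $\bar p\leq\tau$ be the average of the $p_b$. The positions $\mathsf{J}_b$ are independent and uniform, so the inequality of arithmetic and geometric means gives
\[
\EE_{\mathsf{J}}|P_u(\lambda)|^2=\prod_bG(p_b)\leq G(\bar p)^m\leq\max\{G(0),G(\tau)\}^m .
\]
By \eqref{eq:moments},
\[
G(\tau)=1+2\theta\,\mathrm{Re}(\lambda-1)+\theta|\lambda-1|^2=1-\theta+\theta|\lambda|^2 .
\]
By convexity, $G(0)\leq1-w_0+w_0|\lambda|^2$, which is at most $G(\tau)$ because $w_0\leq\theta$ and $|\lambda|>1$. Hoeffding's lemma gives $G(\tau)\leq\exp(4\xi\theta+2\xi^2)$. Substituting in \eqref{eq:circle} yields the bound
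\[
m\exp\big(-4\xi(\theta+\xi)m+(4\xi\theta+2\xi^2)m\big)=m\exp(-2\xi^2m).
\]
This proves Proposition~\ref{prop:tail}.

Finally, if $\Psi$ is a unit vector and $\|\Psi-\tilde\Psi\|=\eta$, then $\|\proj\Psi-\proj{\tilde\Psi}\|_1\leq2\eta+\eta^2$. Together with Proposition~\ref{prop:tail} and Jensen's inequality, this gives the last bound of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonadaptive}]
Since $n$ is constant, $\ell=\Omega(N)$. Sharing takes polynomial time, as does the reconstruction described below.

\emph{Privacy.} The map $\mathsf{J}\mapsto(\mathsf{P},\mathsf{K})$ is a universal hash function with seed $\mathsf{R}$ and output length $d'=d_1+\ell\leq(1-\theta-3\xi)d+1$. For the operators of Lemma~\ref{lem:pulse} we have $\tr\EE_{\mathsf{J}}\tilde\omega_{\mathsf{J}}\leq2$ for large $N$, and
\[
2^{d'-d}\tr\sigma\leq2^{1+4m-2\xi d}\leq2^{1-\xi d}.
\]
Apply Lemma~\ref{lem:lhl} to the $\tilde\omega_j$, and then replace them by the $\omega_j$. It follows that the joint state of $(\mathsf{R},\mathsf{P},\mathsf{K})$ and $Z_{\mathsf{T}}a$ is within trace distance $2^{-\Omega(N)}$ of an ideal state in which $(\mathsf{R},\mathsf{P},\mathsf{K})$ is uniform and independent of the quantum register.

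The adversary holds $Z_{\mathsf{C}+\mathsf{T}}a=Z_{\mathsf{C}}Z_{\mathsf{T}}a$. Its state for the secret $s$ is thus the image of the joint state under the following channel: encode $(\mathsf{R},\mathsf{P},\mathsf{K}\oplus s)$ with fresh randomness, apply $Z_{\mathsf{C}}$, and discard the classical registers. The image of the ideal state under this channel does not depend on $s$. Privacy follows from the triangle inequality.

\emph{Reconstruction.} Fix $A$ with $|A|\geq\rho N$. Call a row \emph{readable} if every nonzero symbol occurs at least twice among the entries of $\mathsf{T}_A$ in that row. The symbol $0$ occurs at most once in each row of $\mathsf{T}$. Hence a row is readable exactly when $q-1$ different symbols each occur at least twice among its available shares, and in that case the remaining symbol is the value of $\mathsf{C}$ on the row. So the players in $A$ can identify the readable rows and obtain their code bits without error.

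At least a $\rho/2$ fraction of the rows have at least a $\rho/2$ fraction of their positions in $A$. Given $\mathsf{J}$, these rows are readable independently, each with probability at least $3/4$ if $n/L$ is large enough. By Hoeffding's inequality, at least a $\rho/4$ fraction of all rows are readable, except with probability $2^{-\Omega(N)}$. Conditioning on $(\mathsf{J},\mathsf{F},\mathsf{R})$ fixes both the encoded message and the set of readable rows, and leaves the encoder's randomness uniform. Lemma~\ref{lem:code} then recovers $(\mathsf{R},\mathsf{P},\mathsf{K}\oplus s)$ and all of $\mathsf{C}$, except with probability $2^{-\Omega(N)}$.

Subtracting $\mathsf{C}$ reveals $\mathsf{T}_A$, and hence $\mathsf{J}_b$ for every block whose pulse lies in $A$. These $m$ events are independent, and their probabilities sum to at least $\rho m$. Except with probability $2^{-\Omega(N)}$, at least $(\rho-\xi)m$ of them occur, and then at most $(1-\rho+\xi)d$ bits of $\mathsf{J}$ remain unknown. As $\mathsf{R}$ is independent of $\mathsf{J}$, the probability that a wrong value of these bits is consistent with $\mathsf{P}$ is at most $2^{(1-\rho+\xi)d-d_1}\leq2^{-\xi d}$. Gaussian elimination over $\FF_2$ now finds $\mathsf{J}$, which gives $\mathsf{K}$ and $s$.
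\end{proof}

\begin{corollary}\label{cor:alphabet}
Fix $0<\tau<1$. The least $q$ for which there is a family of non-adaptively private schemes with relative thresholds $(\tau,\tau+\gamma)$ and negligible errors is $(2+o(1))\tau/\gamma$, as $\gamma\to0$.
\end{corollary}

\begin{proof}
Assume that $\tau+\gamma<1$. If $\tau\geq1-1/q$, there is no such family, by Theorem~\ref{th:attack} applied with a query fraction just below $1-1/q$. For every other $q$, Theorems~\ref{th:attack} and~\ref{th:nonadaptive} show that the critical gap is
\[
\theta_q(\tau)-\tau=\frac{\tau\,(2q(1-\tau)-1)}{\tau+(q-1)^2(1-\tau)} .
\]
This is positive, and it equals $(2+o(1))\tau/q$ as $q\to\infty$.
\end{proof}

\section{Secret sharing against adaptive quantum adversaries}\label{sec:adaptive}

We give one construction over a field $\FF=\FF_Q$ and use it in two ways. A function $f$ from $\FF^N$ to a Hilbert space has a Fourier expansion $f(y)=\sum_u\chi_u(y)\hat f(u)$ with vector coefficients. The construction hides the secret from any such function whose coefficients are concentrated on a prescribed small set, in the following weighted sense.

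\begin{definition}
An \emph{$\alpha$-weight} is a function $W\colon\FF^N\to[0,1]$ with $\sum_uW(u)\leq Q^{\alpha N}$. If $\hat f$ vanishes wherever $W$ does, put
\[
\|f\|_W^2=\sum_{u:\,W(u)>0}\frac{\|\hat f(u)\|^2}{W(u)} .
\]
Otherwise put $\|f\|_W=\infty$.
\end{definition}

\begin{theorem}\label{th:adaptive}
Let $0<\alpha<\rho\leq1$ and $0<R<\rho-\alpha$. For each $N$, fix a family $\mathcal{W}$ of at most $2^N$ $\alpha$-weights. There are polynomial-time maps $(\Share,\Recst)$ over $\FF$, specified by a matrix $G$ and of rate at least $R$ for large $N$, such that the following hold for all but a $2^{-\Omega(N)}$ fraction of the matrices.
\begin{enumerate}
\item Any $\rho N$ shares reconstruct the secret with error $2^{-\Omega(N)}$.
\item For all secrets $s,s'$, all $W\in\mathcal{W}$ and all $f$,
\[
\Big\|\EE_{y\leftarrow\Share(s)}\proj{f(y)}-\EE_{y\leftarrow\Share(s')}\proj{f(y)}\Big\|_1\leq2^{-\Omega(N)}\,\|f\|_W^2 .
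\]
\end{enumerate}
The implied constants depend only on $Q$, $\alpha$, $\rho$ and $R$.
\end{theorem}

\begin{proof}
Choose $\xi>0$ and an integer $\nu\geq1$ such that $\frac{\nu}{\nu+4}(\rho-\alpha-3\xi)>R$ and the characteristic of $\FF$ does not divide $\nu+2$. Put
\[
k_0=\lceil(\alpha+\xi)N\rceil,\qquad h=\Big\lfloor\frac{(\rho-\alpha-3\xi)N}{\nu+4}\Big\rfloor,\qquad k_1=(\nu+4)h,\qquad j=\lceil4/\xi\rceil .
\]
Then $k_0+k_1\leq(\rho-\xi)N$ for large $N$. Let $\KK=\FF_{Q^h}$, identified linearly with $\FF^h$. The matrix $G$ has $N$ columns and consists of two submatrices $G_0$ and $G_1$ with $k_0$ and $k_1$ rows. We view secrets as elements of $\KK^\nu$, which gives rate at least $R$. To share $s$, choose $z\in\FF^{k_0}$ and $r_1,r_2,\kappa\in\KK$ uniformly and independently, and output
\[
y=zG_0+\big(r_1,\ r_2,\ \AMD(s,\kappa)+g(r_1,r_2)\big)G_1,\qquad\text{where }g(r_1,r_2)=(r_1r_2,\ r_1^2r_2,\ \dots,\ r_1^{\nu+2}r_2).
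\]
The mask $g$ is the powering construction of small-bias sets \cite{AGHP}.

\emph{Reconstruction.} Let $|A|\geq\rho N$. The probability that the columns of $G$ in $A$ have a left kernel of dimension at least $j$ is at most $Q^{(k_0+k_1)j}Q^{-|A|j}\leq Q^{-4N}$. By a union bound we may assume that this happens for no $A$. Given $y_A$, we solve the linear system and list its at most $Q^j$ solutions. From each solution we read $(r_1,r_2)$ and subtract the corresponding mask. We output the secret in the first valid word obtained.

The listed solutions are the true one plus the vectors of a kernel that depends only on $A$ and $G$. Each unmasked word is thus $\AMD(s,\kappa)+\Delta$, where $\Delta$ is determined by the kernel vector and $(r_1,r_2)$ and does not depend on $\kappa$. A word with $\Delta=0$ gives the right secret, and the true solution yields one. By Lemma~\ref{lem:amd}, the probability that some word with $\Delta\neq0$ is valid is at most $Q^j(\nu+1)/|\KK|=2^{-\Omega(N)}$.

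\emph{Cosets have small weight.} Let $V=\{u\in\FF^N:G_0u^\top=0\}$. We claim that, except with probability $2^{-\Omega(N)}$ over $G_0$,
\begin{equation}\label{eq:coset}
\sum_{u\in C}W(u)\leq2Q^j\qquad\text{for every }W\in\mathcal{W}\text{ and every coset }C\text{ of }V.
\end{equation}
For each $W$, order $\FF^N$ by nonincreasing value of $W$ and cut it into consecutive pieces of size $M=\lceil Q^{\alpha N}\rceil$, the last possibly smaller. The maximum of $W$ on a piece other than the first is at most its average on the preceding piece. So the maxima over all pieces sum to at most $1+Q^{\alpha N}/M\leq2$.

It remains to show that every piece meets every coset in at most $Q^j$ points, which is the argument of Zyablov and Pinsker \cite{ZP81}. A piece that fails contains points $u_0,\dots,u_j$ whose differences $u_i-u_0$ are linearly independent and lie in $V$. This has probability at most $M^{j+1}Q^{-k_0j}\leq2^{j+1}Q^{-3N}$. There are at most $2^NQ^N\leq Q^{2N}$ pieces in total, and \eqref{eq:coset} follows.

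\emph{Privacy.} Let $\mu_s(u)=\EE_{y\leftarrow\Share(s)}\chi_u(y)$. If $u\notin V$, averaging over $z$ gives $\mu_s(u)=0$. If $u\in V$ and $G_1u^\top=0$, then $\mu_s(u)=1$. In the remaining case, $\chi_u(y)$ is a nontrivial character of the vector in $\KK^{\nu+4}$ that multiplies $G_1$. For fixed $\kappa$ it equals, up to a constant phase,
\[
\chi'\big(\lambda r_1+r_2P(r_1)\big),
\]
where $\chi'$ is a nontrivial additive character of $\KK$, $\lambda\in\KK$, $P$ is a polynomial of degree at most $\nu+2$, and $(\lambda,P)\neq(0,0)$. If $P=0$, its mean is zero. Otherwise, averaging over $r_2$ leaves only the roots of $P$, so its mean has modulus at most $\beta:=(\nu+2)/|\KK|$.

Thus $\mu_s-\mu_{s'}$ vanishes outside $V$ and has modulus at most $2\beta$ on $V$. The operator in the statement of the theorem is
\[
\sum_{u,u'}\big(\mu_s(u-u')-\mu_{s'}(u-u')\big)\,|\hat f(u)\rangle\langle\hat f(u')| .
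\]
By the triangle inequality, the Cauchy--Schwarz inequality and \eqref{eq:coset}, its trace norm is at most
\[
2\beta\sum_{C\in\FF^N/V}\Big(\sum_{u\in C}\|\hat f(u)\|\Big)^2\leq4\beta Q^j\,\|f\|_W^2 .
\]
Since $\beta=2^{-\Omega(N)}$ and $Q^j$ is constant, the proof is complete.
\end{proof}

In the two corollaries below, the stated properties hold for all but a $2^{-\Omega(N)}$ fraction of the matrices $G$, and the adversary may depend on $G$.

\begin{corollary}\label{cor:rate}
Let $q$ be a prime power, $0<\tau<1-1/q$, $\rho\leq1$ and $0<R<\rho-H_q(\tau)$. There are polynomial-time adaptively private $(2^{-\Omega(N)},2^{-\Omega(N)})$-schemes over $\FF_q$, specified by a matrix $G$, with relative thresholds $(\tau,\rho)$ and rate at least $R$.
\end{corollary}

\begin{proof}
Each query multiplies each amplitude by a character of a single share. By induction, the final state $f(x)=\Psi_x$ of a $\tau N$-query adversary has its Fourier coefficients in the Hamming ball of radius $\tau N$. This ball has at most $q^{H_q(\tau)N}$ points, so its indicator $W$ is an $H_q(\tau)$-weight. Parseval's identity gives $\|f\|_W=1$. Apply Theorem~\ref{th:adaptive} with $Q=q$ and $\mathcal{W}=\{W\}$.
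\end{proof}

By Lemma~\ref{lem:rate}, the capacity for $\rho=1$ is therefore exactly $1-H_q(\tau)$, for both kinds of adversary. For fixed $\tau$, however, $H_q(\tau)-\tau$ is of order $1/\log q$. So Corollary~\ref{cor:rate} reaches a gap $\gamma$ only with shares of $\Theta(1/\gamma)$ bits. We now reduce this length exponentially.

Let $\Sigma=\FF^3$. Say that a share $x=(x',x'',x''')\in\Sigma$ \emph{carries} the symbol $y=x'x''+x'''$, and call $e=(x',x'')$ its \emph{padding}. The map $x\mapsto(y,e)$ is a bijection. Hence the final state of an adversary querying $x\in\Sigma^N$ has a unique expansion
\begin{equation}\label{eq:expansion}
\Psi_x=\sum_{v\in(\FF^2)^N}\chi_v(e)f_v(y),\qquad f_v(y)=\sum_{u\in\FF^N}\chi_u(y)\hat f_v(u).
\end{equation}
Let $A(v)=\{i:v_i\neq0\}$. For $A\subseteq[N]$ define the cost
\[
c(A,u)=|A|+2\,|\{i\notin A:u_i\neq0\}| .
\]
A coordinate costs one if the term depends on its padding, and two if the term depends on the carried symbol alone.

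\begin{lemma}\label{lem:growth}
Every adaptive $t$-query adversary satisfies
\[
\sum_{v,u}Q^{c(A(v),u)}\,\|\hat f_v(u)\|^2\leq(\sqrt Q+4)^{2t}.
\]
\end{lemma}

\begin{proof}
Consider $L^2(\Sigma)$ with the uniform probability measure. Let $P_0$ project on the constants, let $P_2$ project on the functions of $y$ with mean zero, and let $P_1=I-P_0-P_2$. Put $\Gamma=P_0+\sqrt Q\,P_1+Q\,P_2$. For one coordinate, the functions $\chi_v(e)\chi_u(y)$ form an orthonormal eigenbasis of $\Gamma$. The eigenvalue is $\sqrt Q$ if $v\neq0$, it is $Q$ if $v=0$ and $u\neq0$, and it is $1$ otherwise. Viewing $\Psi$ as a vector-valued function of $x$, we see that the sum in the lemma equals $\|\Gamma^{\otimes N}\Psi\|^2$.

Let $X$ be multiplication by a nontrivial character $\chi(u'x'+u''x''+u'''x''')$ of $\Sigma$. The conditional expectation of this character given $y$ is
\[
\chi(u'''y)\ \EE_{x',x''}\,\chi(u'x'+u''x''-u'''x'x'').
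\]
If $u'''=0$, this vanishes. Otherwise, averaging over $x''$ leaves only $x'=u''/u'''$, and the modulus is $1/Q$. Hence $\|P_2XP_0\|\leq1/Q$. Now
\[
\Gamma X\Gamma^{-1}=\sum_{k=-2}^{2}Q^{k/2}X_k,\qquad\text{where }X_k=\sum_{i-i'=k}P_iXP_{i'} .
\]
The summands of $X_k$ have orthogonal domains and orthogonal ranges, so $\|X_k\|\leq1$. Also $\|X_2\|\leq1/Q$. Therefore
\[
\|\Gamma X\Gamma^{-1}\|\leq1+\sqrt Q+1+Q^{-1/2}+Q^{-1}\leq\sqrt Q+4 .
\]
This bound also holds for the trivial character.

Before the first query the state does not depend on $x$, so $\|\Gamma^{\otimes N}\Psi\|=1$. Unitaries that do not depend on $x$ preserve this norm. A query acts on each of the orthogonal components indexed by the basis of the query register as multiplication by a character of one share. It therefore increases the norm by a factor of at most $\sqrt Q+4$.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $0<\tau<\rho\leq1$ and $\gamma=\rho-\tau$. There are polynomial-time adaptively private $(2^{-\Omega(N)},2^{-\Omega(N)})$-schemes, specified by a matrix $G$, with relative thresholds $(\tau,\rho)$ and rate at least $\gamma/7$. Their shares are strings of $6\log(1/\gamma)+O(1)$ bits under XOR, where the $O(1)$ term is absolute.
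\end{corollary}

\begin{proof}
Let $Q$ be the least power of two with $\sqrt Q\geq18/\gamma$. Put $\Lambda=(\sqrt Q+4)^{2\tau N}$, and for $A\subseteq[N]$ define
\[
W_A(u)=\min\{1,\ \Lambda\,Q^{-c(A,u)}\}.
\]
Summing over $u$ one coordinate at a time gives
\[
\sum_uW_A(u)\leq\Lambda\Big(1+\frac{Q-1}{Q^2}\Big)^{N-|A|}\leq Q^{\tau N}\exp\Big(\frac{8N}{\sqrt Q}+\frac NQ\Big)\leq Q^{(\tau+\gamma/2)N}.
\]
Apply Theorem~\ref{th:adaptive} to these $2^N$ weights, with $\alpha=\tau+\gamma/2$ and $R=3\gamma/7$. Give player $i$ the element of $\FF^3$ that carries the resulting symbol $y_i$ and has an independent uniform padding. Shares now have $3\log Q$ bits, the rate is at least $R/3$, and reconstruction is unaffected.

Averaging over the paddings in \eqref{eq:expansion} gives $\EE_e\proj{\Psi_x}=\sum_v\proj{f_v(y)}$. By Theorem~\ref{th:adaptive}, the adversary's states for two secrets differ in trace norm by at most $2^{-\Omega(N)}$ times
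\[
\sum_v\|f_v\|^2_{W_{A(v)}}\leq\sum_{v,u}\Big(1+\frac{Q^{c(A(v),u)}}{\Lambda}\Big)\|\hat f_v(u)\|^2\leq2 .
\]
The last inequality uses Parseval's identity and Lemma~\ref{lem:growth}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Against non-adaptive superposition attacks, secret sharing with $q$-ary shares and negligible errors is possible above the curve $\rho=\theta_q(\tau)$ and impossible below it. Binary shares no longer allow an arbitrarily small gap. For fixed $\tau$, shares of $\Theta(\log(1/\gamma))$ bits are necessary and sufficient for a gap $\gamma$, whether or not the adversary is adaptive.

The main question left open is the exact threshold for adaptive adversaries. For binary shares our results place it between $4\tau(1-\tau)$ and $H_2(\tau)$. We suspect that it is strictly above the first value, because the rare pulses used in Section~\ref{sec:nonadaptive} invite Grover search, but we have no proof. The best rate for $\rho<1$ is also open, and the rate in Theorem~\ref{th:nonadaptive} is small when $\rho$ is close to $\theta_q(\tau)$. Finally, it would be good to replace the random matrix of Section~\ref{sec:adaptive} by an explicit one, and to understand for which schemes the measurement of Lemma~\ref{lem:lift} can be carried out in polynomial time.

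\appendix

\section{Proofs of Lemmas~\ref{lem:amd} and~\ref{lem:code}}\label{apdx}

\begin{proof}[Proof of Lemma~\ref{lem:amd}]
Write $\Delta=(\Delta_1,\dots,\Delta_\nu,\Delta',\Delta'')$. The shifted word is valid exactly when $\kappa$ is a root of
\[
(\kappa+\Delta')^{\nu+2}-\kappa^{\nu+2}+\sum_{i=1}^\nu\big((s_i+\Delta_i)(\kappa+\Delta')^i-s_i\kappa^i\big)-\Delta'' .
\]
If $\Delta'\neq0$, this polynomial has degree $\nu+1$, with leading coefficient $(\nu+2)\Delta'\neq0$. If $\Delta'=0$, it equals $\sum_i\Delta_i\kappa^i-\Delta''$, which is nonzero because $\Delta\neq0$. In both cases it has at most $\nu+1$ roots.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
For every constant $\eta>0$ there are explicit binary linear codes of every dimension $k$, with length $O(k)$ and relative distance at least $1/2-\eta$ \cite{NN93}. By repetition and padding with zeros, we obtain for a suitable $c$ and every large $M$ a code of length $M$, dimension $3\lfloor cM\rfloor$ and relative distance at least $1/2-\beta/4$. View the message $s$ as an element of the field $\KK$ of order $2^{\lfloor cM\rfloor}$. Encode $\AMD(s,\kappa)$ with this code, where $\nu=1$ and $\kappa$ is uniform.

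Let $V$ be the space of codewords that vanish on the given set of at least $\beta M$ positions. The average relative weight over $V$ is at most $(1-\beta)/2$. It is also at least $(1-1/|V|)(1/2-\beta/4)$. Hence $|V|\leq2/\beta$. The decoder lists the $|V|$ codewords consistent with the received bits and outputs one that encodes a valid word. The space $V$ does not depend on $\kappa$. By Lemma~\ref{lem:amd}, the transmitted codeword is the only valid one, except with probability at most $4/(\beta|\KK|)=2^{-\Omega(M)}$.
\end{proof}

\end{document}
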